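# A threshold for typical feasible bases of a Hamilton cycle polytope on dense random digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The wedge-constrained polytope $\mathcal{WH}_\beta(G)$ was proposed as a search space for Hamilton cycles in a digraph $G$ on $n$ nodes. Kalinowski and Mohammadian showed that every basic feasible solution approaches a cycle cover as the discount factor $\beta$ tends to $1$. We ask how close to $1$ it has to be before a *typical* feasible basis has this structure. Let $G$ be complete, or random with a fixed arc probability. Let $\beta$ be rational with $n(1-\beta)$ below a small absolute constant, and put $\lambda=n^3(1-\beta)^2$. We prove that, with high probability, (1) if $\lambda\to0$, almost every feasible basis has a solution close to a cycle cover, (2) if $\lambda\to\infty$, only a proportion $e^{-\Theta(\lambda)}$ contain a cycle cover at all, and (3) the proportion of quasi-Hamiltonian bases is $e^{-\Theta(\lambda)}/n$, up to a factor that grows arbitrarily slowly. An inverse polynomial proportion had been conjectured for exponentially small $1-\beta$. In our setting it occurs exactly when $1-\beta=O(n^{-3/2}\sqrt{\log n})$.

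## 1. Introduction

The *Hamilton Cycle Problem* asks whether a digraph $G$ has a directed cycle through all of its $n$ nodes. Filar and Krass [10] recast this NP-complete problem as a control problem for a Markov chain. Feinberg [9] found a version with a discount factor $\beta\in(0,1)$, in which the Hamilton cycles appear among the extreme points of a polytope. Eshragh, Filar and Haythorpe [7] rescaled this polytope and added the *wedge constraints*, obtaining $\mathcal{WH}_\beta(G)$. Eshragh and Filar [6] suggested searching it by a random walk.

Such a search needs many feasible bases to be *quasi-Hamiltonian*, which means that following the largest variables traces a Hamilton cycle. Eshragh, Filar, Kalinowski and Mohammadian [8] conjectured that, for a random Hamiltonian digraph and $1-\beta<e^{-cn}$, these bases make up an inverse polynomial proportion of all feasible bases.

The work closest to ours is that of Kalinowski and Mohammadian [13]. They proved that the set of feasible bases eventually stabilizes as $\beta\to1$. In this limit every feasible basis has $n$ *thick* arcs, whose variables tend to $1$ and which form a cycle cover, while all other variables tend to $0$. They also characterized a class of feasible bases with one basic slack variable, and enumerated it for $n\le13$. Their structural results fix $n$ before letting $\beta$ tend to $1$, so they do not say which $\beta$ to use for a given $n$.

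In this paper we ask when the thick arcs appear in a feasible basis chosen uniformly at random. We answer this for complete and dense random digraphs, and for rational $\beta$ with $n(1-\beta)$ small. The threshold is $1-\beta\asymp n^{-3/2}$, and we determine the order of the exponential decay beyond it.

The exponent has a simple explanation. The wedge constraints allow the flow through a node to vary by about $n(1-\beta)$. A basic variable is a signed sum of up to $2n$ such flows, so it should differ from an integer by up to about $n^{3/2}(1-\beta)$. Once this quantity is large, few bases can contain a cycle cover. The main difficulty is to show that the total number of feasible bases decreases much more slowly.

Section 2 contains the definitions and the main theorem. Section 3 gives estimates for transportation polytopes with nearly equal margins, starting from results of Klee and Witzgall [14] and Bolker [3] (see also the survey [4]). Section 4 derives upper bounds for numbers of feasible bases. In Section 5 we construct many feasible bases by joining small transportation problems, and complete the proof.

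## 2. Notation and background

Let $G=(V,E)$ be a digraph on $V=[n]$ without loops or parallel arcs. For $x\in\mathbb R^E$, write $\Psi(i)=\sum_jx_{ij}$ and $\Phi(i)=\sum_jx_{ji}$. After elementary row operations, the description of $\mathcal{WH}_\beta(G)$ in [13] consists of the $2n$ equations
$$\Psi(1)=1,\qquad\Phi(1)=\beta^{n-1},\qquad\Psi(i)=\beta\Phi(i)=\beta^{n-1}+y_i\quad(i\ne1),\tag{2.1}$$
and the bounds $x\ge0$ and $0\le y_i\le\beta-\beta^{n-1}$.

A *basis* consists of an arc set $A\subseteq E$ and a partition $V\setminus\{1\}=Y\cup L\cup U$, such that the variables $x_{ij}$ for $(i,j)\in A$ and $y_i$ for $i\in Y$ index a nonsingular $2n\times2n$ submatrix of (2.1). Its basic solution has $x=0$ outside $A$, with $y_i$ at its lower bound on $L$ and at its upper bound on $U$. The basis is *feasible* if this solution satisfies all bounds. Thus the feasible bases for $G$ are the feasible bases for the complete digraph $K_n$ that have $A\subseteq E$.

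**Definition 1.** A *cycle cover* is a spanning collection of node-disjoint directed cycles. A feasible basis is *$\eta$-thick* if $A$ contains a cycle cover on which $x\ge1-\eta$. It is *quasi-Hamiltonian* [7] if every walk of length $n$ that always takes an outgoing arc with largest $x$-value is a Hamilton cycle.

A quasi-Hamiltonian basis contains a Hamilton cycle. Conversely, since $\Psi\le1$, a feasible basis with $x>1/2$ on a Hamilton cycle is quasi-Hamiltonian.

The digraph $G_{n,p}$ contains each arc independently with probability $p$. Adding a uniformly random Hamilton cycle gives $\bar G_{n,p}$, the model in the conjecture of [8].

**Theorem 2.1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Fix $p\in(0,1]$, and let $G$ be $G_{n,p}$ or $\bar G_{n,p}$. Let $\beta=\beta(n)$ be rational with $1-\varepsilon_0/n\le\beta<1$, put $\lambda=n^3(1-\beta)^2$, and let $\omega=\omega(n)\to\infty$. With probability tending to $1$, the polytope $\mathcal{WH}_\beta(G)$ has feasible bases, and among them:*

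1. *the proportion containing a cycle cover lies between $e^{-C\lambda}/\omega$ and $\omega e^{-c\lambda}$;*
2. *the proportion that are quasi-Hamiltonian lies between $e^{-C\lambda}/(\omega n)$ and $\omega e^{-c\lambda}/n$;*
3. *if $\lambda\to0$ and $\eta>0$ is fixed, the proportion that are $\eta$-thick is $1-o(1)$.*

*For $G=K_n$ and large $n$, the factor $\omega$ can be replaced by an absolute constant.*

From now on, $c$ and $C$ denote positive absolute constants whose values may change. We often use the following form of Hoeffding's inequality [11]. Draw $h$ numbers without replacement from a population lying in an interval of length $l$. Their sum exceeds its mean by at least $u$ with probability at most $\exp(-2u^2/(hl^2))$, and the same holds for the lower tail. We also use
$$\bigl|\{z\in\mathbb Z^k:\|z\|_1\le D\}\bigr|\le2^k\binom{D+k}{k}.\tag{2.2}$$

## 3. General results on transportation polytopes

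Consider a complete bipartite graph whose nodes are *rows* $w_i$ and *columns* $v_j$. For a vector $\mu$ indexed by the nodes, the *surplus* $\mu[S]$ of a node set $S$ is the sum of $\mu$ over the rows in $S$ minus its sum over the columns in $S$. If the total surplus is zero, every spanning tree carries a unique real flow whose sums at the nodes are given by $\mu$. Deleting an edge leaves two *sides*, and the flow on the edge is the surplus of the side containing its row.

A *margin vector* is a positive vector with total surplus zero. It is *generic* if no nonempty proper node set has surplus zero. A spanning tree is *feasible* if its flows are nonnegative, *positive* if they are positive, and *$\eta$-thick* if it has a perfect matching with flows at least $1-\eta$.

Throughout this section $0<\varepsilon\le1/10$, and distances are taken in the $\ell_1$-norm. We put
$$Q_m=[1-\varepsilon,1]^{2m},\qquad\nu_m=\frac{m^{m-2}}{m!},\qquad N_m=m!^2\nu_m=m!\,m^{m-2},$$
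where the coordinates of $Q_m$ correspond to $m$ rows and $m$ columns. By Stirling's formula,
$$e^{m-1}m^{-5/2}\le\nu_m\le e^mm^{-5/2}.\tag{3.1}$$

### 3.1. Counting positive trees

Let $\mu$ be a generic margin vector on $m$ rows and $m$ columns. Given a permutation $\pi$, contract each edge $w_iv_{\pi(i)}$ to a node $i$, and put $g_i=\mu(w_i)-\mu(v_{\pi(i)})$. Let $F$ be a tree on $[m]$. An edge $ij$ of $F$ can be lifted to $w_iv_{\pi(j)}$ or to $w_jv_{\pi(i)}$, and exactly one choice gives it positive flow. Making these choices produces a spanning tree $T(\pi,F)$ containing the matching $\pi$.

The *branches* at $i$ are the components of $F-i$. The flow of $T(\pi,F)$ on $w_iv_{\pi(i)}$ is at least
$$\mu(w_i)-\operatorname{load}_g(i),\qquad\text{where }\operatorname{load}_g(i)=\sum_{S\text{ a branch at }i}|g(S)|\tag{3.2}$$
and $g(S)=\sum_{j\in S}g_j$. A tree has at most one perfect matching, so the $N_m$ trees $T(\pi,F)$ are distinct.

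The square case of the next lemma goes back to [3, 14]. We include a proof because we need formula (3.3).

**Lemma 3.1.** *A margin vector on $a$ rows and $b$ columns has at most $a!\,b!\,\nu_{\max(a,b)}$ positive trees.*

*Proof.* First let $a=b=m$. For the all-ones vector every tree flow is integral. Hence, near this vector, every feasible tree contains a perfect matching. By (3.2), a generic margin vector sufficiently close to it has exactly $N_m$ positive trees.

Positive trees survive small perturbations, so we may assume that $\mu$ is generic. Move $\mu$ along a segment to a generic vector near the all-ones vector, chosen so that the hyperplanes $\mu[S]=0$ are met one at a time. Each hyperplane determines $S$ up to complementation. Choose $S$ to have $i$ rows and $i+d$ columns with $d\ge0$. Let $N'$ and $N''$ count the positive trees on $S$ and on its complement at the crossing point.

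When $\mu[S]$ turns from positive to negative, we lose $i(m-i-d)N'N''$ trees and gain $(m-i)(i+d)N'N''$ trees. The net gain is
$$md\,N'N''.\tag{3.3}$$
If $d>0$, then $\mu[S]<0$ at the end of the segment, so a crossing can only go in this direction. The count therefore never decreases, and it is at most $N_m$ at the start.

If $a<b$, add $b-a$ rows with tiny margins and adjust one column. Every positive tree extends in $b^{b-a}$ ways by attaching the new rows as leaves. So there are at most $b!\,b^{a-2}\le a!\,b!\,\nu_b$ positive trees. The case $a>b$ is symmetric. ∎

### 3.2. Partitions with small surpluses

**Lemma 3.2.** *Let $d\ge1$, and let $\phi\in Q_m$ have total surplus at most $d/5$. Let $S$ be a uniformly random set of $a$ rows and $a+d$ columns, and put $h=\min(a+d,m-a)$. Then*
$$\Pr(\phi[S]\ge-d/5)\le2\exp\bigl(-d^2/(8h\varepsilon^2)\bigr).$$

*Proof.* The mean of $\phi[S]$ is at most $d/5-0.9d$. So the row sum must exceed its mean by $d/4$, or the column sum must fall short of its mean by $d/4$. Apply Hoeffding's inequality to each sample or to its complement, whichever is smaller. ∎

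Consider an ordered partition of $m$ rows and $m$ columns into nonempty sets $S_1,\dots,S_k$. Let $S_j$ have $a_j$ rows and $b_j$ columns, and put $m_j=\max(a_j,b_j)$. The *weight* of the partition is $\prod_jm_j\,a_j!\,b_j!\,\nu_{m_j}$, and its *excess* is $\sum_j\max(b_j-a_j,0)$. It is *$\xi$-admissible* for $\phi$ if $\sum_j|\phi[S_j]|\le\xi$.

**Lemma 3.3.** *Let $\phi\in Q_m$. The $\xi$-admissible partitions with $k$ parts and excess $d$ have total weight at most $C^{k+d}mN_m$. If $d\ge\max(1,5\xi)$, this bound can be multiplied by $\exp(-d^2/(8m\varepsilon^2))$. Summed over $d$, the total weight is at most $C^{k+\xi}e^{Cm\varepsilon^2}mN_m$.*

*Proof.* We have $\sum m_j=m+d$ and $\sum|b_j-a_j|=2d$. By (3.1), all partitions with given part sizes together have weight
$$m!^2\prod_jm_j\nu_{m_j}\le m!^2e^{m+d}\prod_jm_j^{-3/2}.$$
By (2.2) there are at most $4^{k+d}$ vectors $(b_j-a_j)_j$. Some $m_j$ is at least $m/k$, so the sum of $\prod_jm_j^{-3/2}$ over the vectors $(m_j)_j$ is at most $k(m/k)^{-3/2}3^{k-1}$. This proves the first bound.

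In a uniformly random partition with given sizes, the union $S$ of the parts with $b_j>a_j$ is a uniformly random set with $d$ more columns than rows. Admissibility bounds both $|\phi[S]|$ and the total surplus by $\xi$, so Lemma 3.2 gives the second bound. The last follows from $\sum_dC^de^{-d^2/(8u)}\le2e^{C'u}$, where $C'$ depends only on $C$. ∎

### 3.3. Small transportation problems

When $m\varepsilon^2$ is small, most positive trees are thick.

**Lemma 3.4.** *For every $\eta\in(0,1/100]$ there is $\kappa(\eta)>0$ with the following property. Let $m\varepsilon^2\le\kappa(\eta)$, and let $\mu$ be a margin vector at distance less than $\eta$ from $Q_m$. Then at most $\eta N_m$ positive trees fail to be $5\eta$-thick. If $\mu$ is generic, at least $(1-\eta)N_m$ positive trees are $5\eta$-thick.*

*Proof.* Being positive and not $5\eta$-thick is an open condition on $\mu$. By Lemma 3.1 it therefore suffices to prove the last assertion.

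Fix $\pi$. Form the vector $g$ of Subsection 3.1 for the point of $Q_m$ nearest to $\mu$, and subtract its mean. The resulting vector $\bar g$ has sum zero, and satisfies $|\bar g_i|\le2\varepsilon$ and $\|g-\bar g\|_1\le2\eta$. We may assume $\varepsilon\le\eta$. By (3.2), it is enough to show that a uniformly random tree $F$ on $[m]$ satisfies
$$\Pr\bigl(\max_i\operatorname{load}_{\bar g}(i)>\eta\bigr)\le\eta.\tag{3.4}$$
All loads are at most $2m\varepsilon\le2\sqrt{m\kappa}$. By decreasing $\kappa$, we may therefore assume that $m$ is large in terms of $\eta$.

Each degree in $F$ is distributed as $1+\operatorname{Bin}(m-2,1/m)$, so all degrees are at most $\log m$ with probability $1-o(1)$. A given tree on $j$ nodes lies in $F$ with probability $jm^{1-j}$. Summing over subdivided stars with $l$ further nodes, the probability that four given nodes lie in four different branches at some node is at most
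$$\sum_{l\ge1}(m-4)_l\binom{l+2}{3}(l+4)m^{-l-3}\le Cm^{-3}\sum_{l\ge1}l^4e^{-l^2/(2m)}\le Cm^{-1/2},$$
where $(\cdot)_l$ is the falling factorial. The expected number of such quadruples is thus $O(m^{3.5})$. By Markov's inequality, with probability $1-o(1)$ no node has four branches larger than $m^{0.9}$.

Fix a tree with both properties. Relabelling it at random amounts to permuting $\bar g$ at random. Let $H_j$ be the partial sums of $\bar g$ in a depth-first order, and put $H=\max_j|H_j|$. The sequence $H_j/(m-j)$ is a martingale. Kolmogorov's inequality for $j\le m/2$, applied from both ends of the order, gives $\Pr(H>\eta/12)\le C\kappa/\eta^2$.

Every branch $S$ is an interval in this order or the complement of one, so $|\bar g(S)|\le2H$. There are fewer than $2m$ branches. By Hoeffding's inequality, with probability $1-o(1)$ all those of size at most $m^{0.9}$ satisfy $|\bar g(S)|\le\varepsilon m^{0.48}$. Every load is then at most $6H+\varepsilon m^{0.48}\log m$. This proves (3.4) for small $\kappa$. ∎

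In contrast, the total number of positive trees is nearly maximal for *every* bounded value of $m\varepsilon^2$.

**Lemma 3.5.** *For every $K>0$ there is $C_K$ with the following property. If $m\varepsilon^2\le K$, then a generic margin vector $\mu$ at distance less than $1/100$ from $Q_m$ has at least $(1-C_K\varepsilon)N_m$ positive trees.*

*Proof.* We add up the gains (3.3). A set $S$ with $a$ rows and $a+d$ columns, where $d\ge1$, contributes only if $\mu[S]>0$. Lemma 3.2, applied to the nearest point of $Q_m$, bounds the proportion of such sets. Lemma 3.1 bounds $N'$ and $N''$. With $h=\min(a+d,m-a)$, the total gain divided by $N_m$ is at most
$$\sum_{a,d}2md\,\frac{\nu_{a+d}\,\nu_{m-a}}{\nu_m}e^{-d^2/(8h\varepsilon^2)}\le Cm\sum_{h=1}^mh^{-5/2}\sum_{d\ge1}de^de^{-d^2/(8h\varepsilon^2)}.$$
Here we used (3.1) and $\max(a+d,m-a)\ge m/2$.

For $u=h\varepsilon^2\le K$ we have $e^{-d^2/(8u)}\le e^{-d^2/(16K)}e^{-1/(16u)}$, so the inner sum is $O_K(u^2)$. The total is $O_K(m^{3/2}\varepsilon^4)=O_K(\varepsilon)$. ∎

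## 4. Upper bounds for numbers of feasible bases

Until Subsection 5.3 we take $G=K_n$ with $n$ large. We assume that $\beta$ is rational and that $\varepsilon=n(1-\beta)\le1/10$. Then $\lambda=n\varepsilon^2$.

### 4.1. The structure of a basis

Following [13], we split node $i$ into a row $w_i$ and a column $v_i$, and identify the arc $(i,j)$ with the edge $w_iv_j$. Cycle covers become perfect matchings. A feasible point has the margin vector $\mu\in Q_n$ given by $\mu(w_i)=\Psi(i)$ and $\mu(v_i)=\Phi(i)$.

Put $\gamma=1-\beta^{n-2}$, and write $\Phi(i)=1-\gamma+\gamma u_i$ for $i\ne1$. Then $0\le u_i\le1$, with $u_i=0$ on $L$ and $u_i=1$ on $U$. The total surplus vanishes exactly when
$$\sum_{i\ne1}u_i=\tau,\qquad\text{where }\tau=\sum_{j=0}^{n-2}\frac{\beta^j-\beta^{n-2}}{\gamma}.\tag{4.1}$$
The $j$th term lies between $1-\varepsilon$ and $1$ times $(n-2-j)/(n-2)$. With $t=\lfloor\tau\rfloor$ we obtain $0.4n\le t\le n/2$. Also $\varepsilon/2\le\gamma\le\varepsilon$. All counts will be compared with
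$$Z=n\binom ntN_n.$$
For $W\subseteq V$, let $\phi_W\in Q_n$ take the value $1$ at $w_i$ and $v_i$ for $i\in W$, and the value $1-\gamma$ elsewhere.

**Lemma 4.1.** *Consider a feasible basis with $|Y|=k$.*

1. *The set $A$ is a spanning forest with $k\ge1$ components. One can select a node from each component so that the indices of the selected nodes are the elements of $Y$. The sets $Y$ and $U$ and the node sets of the components determine $\mu$.*
2. *There is a $t$-set $W$ with $U=W\setminus(Y\cup\{1\})$ and $\|\mu-\phi_W\|_1\le(2k+3)\varepsilon$.*
3. *Each component of the support of $x$ contains a node with index in $Y\cup\{1\}$. In particular, at most $k+2$ edges of $A$ have flow zero.*

*Proof.* (1) Alternating signs on a cycle would give a linear dependence, so $A$ is a forest. It has $2n-k$ edges, and hence $k$ components $S_1,\dots,S_k$. The equations $\mu[S_j]=0$ form a square system in the unknowns $\Phi(i)$, $i\in Y$, with coefficients $\beta\mathbf 1[w_i\in S_j]-\mathbf 1[v_i\in S_j]$. A solution of the homogeneous system extends along the forest to a kernel vector of the basis matrix. So the system is nonsingular, and a nonzero term of its determinant gives the selection.

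(2) By (4.1), $|U|\le t\le|U|+k$. Extend $U$ to $W$ by elements of $Y$. Each of the $2k+2$ nodes with index in $Y\cup\{1\}$ contributes at most $\varepsilon$ to the distance. Every other row contributes at most $1-\beta$, and every other column contributes nothing.

(3) A component of the support without such a node gives an equation $a_1\beta^{n-1}+a_2\beta=a_3\beta^{n-2}+a_4$, with $a_i\in\{0,\dots,n\}$ not all zero. By the rational root theorem, the denominator of $\beta$ is then at most $n$. This contradicts $0<1-\beta<1/n$. So the support has at most $2k+2$ components. ∎

### 4.2. All feasible bases

**Proposition 1.** *At most $C^ke^{C\lambda}Z/k!$ feasible bases have $|Y|=k$. If $k$ and $\eta>0$ are fixed and $\lambda\to0$, only $o(Z)$ of them fail to be $\eta$-thick.*

*Proof.* We first remove degeneracy. In each component of the support, choose a node with index in $Y\cup\{1\}$. Define an integer vector $z$, supported on the chosen nodes, as follows. The $z$-surplus of each support component is the number of zero-flow edges of $A$ with their row in it, minus the number with their column in it.

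For the margins $\mu+\theta z$, each of these edges has flow $\theta$. Hence all trees of $A$ are positive when $\theta>0$ is small, and one $\theta$ works for all bases. We have $\|z\|_1\le2k+4$, so by (2.2) there are at most $C^k$ possibilities for $z$ once $Y$ is known.

A basis, together with one of the $k!$ orderings of its components, is determined by:

- a $t$-set $W$;
- a partition with $k$ parts that is $(2k+3)\varepsilon$-admissible for $\phi_W$;
- a selected node in each part, for which there are at most $\prod_j2m_j$ choices;
- the vector $z$;
- a positive tree for $\mu+\theta z$ on each part.

The first three items determine $Y$, $L$, $U$ and $\mu$. Lemmas 3.1 and 3.3 now give the first assertion.

Let $k$ be fixed and $\lambda\to0$, so that $\varepsilon\to0$. By Lemma 3.3, the partitions with positive excess contribute $o(Z)$. If the excess is zero, then $a_j=b_j$ for every $j$, and Lemma 3.4 applies to each part with any fixed $\eta'\le\min(\eta/6,1/100)$. For small $\theta$, a basis that is not $\eta$-thick has a tree that is not $5\eta'$-thick for $\mu+\theta z$. The last item then has at most $k\eta'\prod_jN_{m_j}$ choices, which gives at most $k\eta'C^kZ$ bases. Since $\eta'$ is arbitrarily small, the assertion follows. ∎

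### 4.3. Feasible bases containing a cycle cover

**Proposition 2.** *A given cycle cover is contained in at most $C^ke^{-c\lambda}Z/(k!\,n!)$ feasible bases with $|Y|=k$.*

*Proof.* Regard the cycle cover as a fixed-point-free permutation $\pi$, and contract its edges as in Subsection 3.1. Then $A$ becomes a forest $F$ on $[n]$. Root its $k$ trees at the images of the nodes selected in Lemma 4.1.

Given $(W,F)$, there are $2^k$ choices for the selected nodes, and each determines $\mu$. The lift of each edge of $F$ is then forced, except for at most $k+2$ edges with flow zero. So each pair $(W,F)$ arises from at most $2^{2k+2}$ bases. The number of pairs is
$$\binom nt\binom{n-1}{k-1}n^{n-k}\le\frac{Z}{(k-1)!\,n!}.$$
It remains to show that a uniformly random pair arises with probability at most $C^ke^{-c\lambda}$.

Let $K$ be a large absolute constant, and put $m=\lceil K\varepsilon^{-2}\rceil$ and $J=\lfloor n/(20m)\rfloor$. Then $J\ge\lambda/(40K)-1$. If $k\ge J$, the probability is at most $1\le e^{k-J}$, which suffices. So assume $k<J$.

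Put $h_i=\mathbf 1_W(i)-\mathbf 1_W(\pi(i))$. The vector $h$ has equally many entries $1$ and $-1$. Their common number has mean at least $0.24n$, and it changes by at most $2$ when one element of $W$ is exchanged. By Azuma's inequality, it is at least $n/5$ except with probability $e^{-cn}\le e^{-c\lambda}$. Fix such a $W$. Also fix $F$ and relabel it at random, which amounts to permuting $h$ at random.

Join the roots of $F$ to a new common root, and repeat the following step for $j=1,\dots,J$. Take a lowest node with at least $m$ remaining proper descendants. Delete the remaining subtrees of some of its children, chosen so that the deleted set $P_j$ has between $m$ and $2m$ nodes. Let $\hat P_j$ be the union of the original subtrees of these children. At most $n/10$ nodes are deleted in total.

Suppose that the pair arises from a basis. If $\hat P_j$ consists of whole trees of $F$, then $g(\hat P_j)=0$. Otherwise, $g(\hat P_j)$ is a flow into one column minus a flow out of one row. In both cases $|g(\hat P_j)|\le1$.

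The sets $\hat P_j$ form a laminar family, and $P_j$ is obtained from $\hat P_j$ by removing the maximal earlier members inside it. Hence $\sum_j|g(P_j)|\le2J$. Lemma 4.1 gives $\|g-\gamma h\|_1\le(2k+3)\varepsilon\le J$, so $\sum_j|h(P_j)|\le6J/\varepsilon$. It follows that
$$|h(P_j)|\le12/\varepsilon\quad\text{for at least half of the indices }j.\tag{4.2}$$

Reveal $h$ on $P_1,P_2,\dots$ in turn. At least $n/10$ entries of each sign always remain. Except with conditional probability $e^{-cm}$, the set $P_j$ receives at least $m/10$ nonzero entries. Given their number, the number of entries $1$ is hypergeometric with variance at least $cm$, so it takes each value with probability at most $C/\sqrt m$.

The conditional probability that $|h(P_j)|\le12/\varepsilon$ is therefore at most $C/\sqrt K$. We choose $K$ so that this is at most $e^{-4}$. Then (4.2) has probability at most $2^Je^{-2J}\le e^{-J}$. ∎

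## 5. A large class of feasible bases

For the lower bounds, one basic slack variable is enough. Fix $s\ne1$ and a $t$-set $U\subseteq V\setminus\{1,s\}$. Put $Y=\{s\}$ and $L=V\setminus(U\cup\{1,s\})$. There are $(n-1)\binom{n-2}t\ge cn\binom nt$ such choices.

Equation (4.1) forces $u_s=\tau-t\in[0,1)$, and so determines a margin vector $\mu^0\in Q_n$. Every feasible tree for $\mu^0$ that has no *loop* $w_iv_i$ gives a feasible basis. Indeed, a kernel vector of the basis matrix has $y_s=0$ because its total surplus vanishes, and then it is zero on the tree.

Choose a generic margin vector $\mu$ within distance $\varepsilon$ of $\mu^0$, so close that every positive tree for $\mu$ is feasible for $\mu^0$. Call a spanning tree *tidy* if its degrees are at most $\Delta=2+\log n$ and no edge joins $\{w_1,w_s\}$ to $\{v_1,v_s\}$.

### 5.1. Joining small trees

**Lemma 5.1.** *Let $\zeta>0$. There is $c_\zeta>0$ such that, for $\varepsilon$ small and $n$ large in terms of $\zeta$, the vector $\mu$ has*

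1. *at least $c_\zeta e^{-\zeta\lambda}N_n$ tidy positive trees, and*
2. *at least $ce^{-C\lambda}N_n$ tidy positive trees that are $\frac1{20}$-thick.*

*Proof.* For (1) we let $K$ be large in terms of $\zeta$, and for (2) we take $K=\kappa(1/100)/2$. Put $\ell=\max(3,\lceil\lambda/K\rceil)$ and $m=n/\ell$. Then $m\varepsilon^2\le K$ and $m\ge\min(n/3,K/(2\varepsilon^2))\ge8$. We build a chain of $\ell$ blocks.

*Sizes.* Choose integers $M_j$ within $m/4$ of $jm$ for $1\le j<\ell$, and put $M_0=0$ and $M_\ell=n$. There are at least $(m/4)^{\ell-1}$ choices. The sizes $m_j=M_j-M_{j-1}$ lie in $[m/2,2m]$.

*Blocks.* Partition the nodes uniformly at random into blocks $S_1,\dots,S_\ell$, where $S_j$ has $m_j$ rows and $m_j$ columns. Put $f_j=\mu[S_1\cup\dots\cup S_j]$. We claim that, with probability at least $(c/(1+\sqrt K))^\ell$,
$$w_1,w_s\in S_1,\qquad v_1,v_s\in S_\ell,\qquad|f_j|\le1/400\quad(1\le j<\ell).\tag{5.1}$$

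The first two conditions hold with probability at least $(4\ell)^{-4}\ge c^\ell$. Given them, fill the blocks using independent random orders of the other rows and of the other columns. Let $X_j$ and $X_j'$ count the indices in $U$ among the first $M_j$ entries of these two orders. Replacing $w_1,w_s$ by the next two rows, $\mu$ by $\mu^0$, and $\Psi$ by $\Phi$ shows that
$$|f_j|\le\varepsilon|X_j-X_j'|+4\varepsilon.$$

We use a pigeonhole argument, as in Beck's partial colouring method [2]. For $0\le j<\ell$, put $R_j=\lfloor500\varepsilon(X_j-\mathbb EX_j)\rfloor$, and define $R_j'$ in the same way. Then $\mathbb E|R_j-R_{j-1}|\le C(1+\sqrt K)$. By Markov's inequality and (2.2), the vector $R$ lies with probability at least $1/2$ in a fixed set of size at most $(C(1+\sqrt K))^\ell$. The vectors $R$ and $R'$ are independent and identically distributed, so the Cauchy–Schwarz inequality gives $\Pr(R=R')\ge(c/(1+\sqrt K))^\ell$. For small $\varepsilon$, the event $R=R'$ implies the last condition in (5.1). This proves the claim.

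*Links.* Fix a partition satisfying (5.1). If $f_j>0$, join a row of $S_j$ to a column of $S_{j+1}$. Otherwise, join a column of $S_j$ to a row of $S_{j+1}$. There are at least $(m/2)^{2(\ell-1)}$ choices for these *links*.

Subtract $|f_j|$ from the margins at both ends of the $j$th link. Each block now has a margin vector at distance less than $1/100$ from $Q_{m_j}$. It is generic, because the new surplus of a subset is the $\mu$-surplus of that subset together with the parts of the chain linked to it. Any choice of positive trees in the blocks gives a positive tree for $\mu$. Each block has two *terminals*, namely the ends of its links, where $w_1$ and $v_1$ serve as the missing terminals of the first and last block.

*Trees in a block.* Consider a block with $b=m_j$ rows. By Lemma 3.5 it has at least $N_b/2$ positive trees. In case (2), Lemma 3.4 gives at least $N_b/2$ that are also $\frac1{20}$-thick. We discard two kinds of trees.

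First, we discard those with a node of degree $i>\log n$. Deleting the edges at this node gives a partition into $i+1$ parts that is $3$-admissible for the nearest point of $Q_b$. The partition and the deleted edges determine the margins in each part. By Lemmas 3.1 and 3.3, the number of such trees is at most
$$\sum_{i>\log n}\frac{C^i}{i!}e^{CK}bN_b\le\frac{N_b}8.$$

Second, call an edge *square* if each of its sides has equally many rows and columns. We count the pairs consisting of a positive tree and a square edge separating the terminals. A random set of $i$ rows and $i$ columns contains the first terminal but not the second with probability at most $2i(b-i)/b^2$. The sign of its surplus leaves $i(b-i)$ choices for the edge. By Lemma 3.1 and (3.1), the number of pairs is at most
$$\sum_{i=1}^{b-1}\binom bi^2\frac{2i^2(b-i)^2}{b^2}N_iN_{b-i}\le C\sqrt b\,N_b\sum_{i=1}^{b-1}\frac1{\sqrt{i(b-i)}}\le C\sqrt b\,N_b.$$
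After discarding at most $N_b/8$ further trees, every remaining tree has at most $C\sqrt m$ square edges between its terminals. At least $N_b/4$ trees remain.

*Counting.* The assembled trees are tidy, because $\ell\ge3$. In each of them, the path from $w_1$ to $v_1$ has at most $C\ell\sqrt m$ square edges, and these include the links. The tree and its links determine all the choices made. So each tree is obtained at most $(C\sqrt m)^{\ell-1}$ times.

By (3.1), $\prod_j\nu_{m_j}\ge c^\ell e^nm^{-5\ell/2}$. The number of distinct trees is therefore at least
$$\Bigl(\frac c{1+\sqrt K}\Bigr)^\ell n!^2e^nm^{-5\ell/2}\Bigl(\frac{m\cdot m^2}{\sqrt m}\Bigr)^{\ell-1}=\Bigl(\frac c{1+\sqrt K}\Bigr)^\ell n!^2e^nm^{-5/2}\ge\Bigl(\frac c{1+\sqrt K}\Bigr)^{3+\lambda/K}N_n.$$
This proves (2). It also proves (1), because $(\log K)/K\to0$ as $K\to\infty$. ∎

### 5.2. Relabelling the columns

Let $\Gamma$ be the group of permutations of $V$ that fix $1$ and $s$ and preserve $L$ and $U$. For $\sigma\in\Gamma$, obtain $\sigma T$ from a tree $T$ by replacing each $v_j$ by $v_{\sigma(j)}$. This preserves tidiness and the flows for $\mu^0$. Call a tree *clean* if, as a digraph on $V$, it has no loops and at most $\sqrt n$ directed $2$-cycles.

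**Lemma 5.2.** *Let $T$ be tidy, and let $\sigma\in\Gamma$ be uniformly random. Then $\sigma T$ is clean with probability at least $c$. If $T$ has a perfect matching $\pi$ with $|\pi(L)\cap U|\ge n/10$, then with probability at least $c/n$ the tree $\sigma T$ is clean and $\sigma\pi$ is an $n$-cycle.*

*Proof.* For the first assertion put $\Omega=\Gamma$. For the second, let $\Omega$ consist of those $\sigma$ for which $\sigma\pi$ is an $n$-cycle.

To count the latter, contract each of $L$ and $U$ to a node in the digraph of $\pi$. The elements of $\Omega$ correspond to the Euler circuits of the resulting multidigraph on four nodes. By the BEST theorem [1], their number is $(|L|-1)!\,(|U|-1)!$ times the number of spanning arborescences directed towards $U$. By tidiness, the arcs leaving $1$ and $s$ form such an arborescence together with any arc from $L$ to $U$. Hence $|\Omega|\ge c|\Gamma|/n$.

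We remove loops by a switching argument of the kind used in [5]. Order the edges of $T$, and let $\Omega_l$ consist of the elements of $\Omega$ that turn none of the first $l$ edges into a loop. Let $w_iv_j$ be the $l$th edge, and let $\sigma\in\Omega_{l-1}\setminus\Omega_l$. Then $\sigma(j)=i$, and $i\in L\cup U$ by tidiness.

There are at least $n^2/20$ pairs $\{i',i''\}$ in the class of $i$ such that no arc of $\sigma T$ joins two distinct members of $\{i,i',i''\}$. For each pair, at least one of the two $3$-cycles $\rho$ on this triple has $\rho\sigma\in\Omega$, and then $\rho\sigma\in\Omega_l$. The permutation $\rho\sigma$ determines $\rho(i)=\rho\sigma(j)$, so it arises in at most $n$ ways. Thus $|\Omega_{l-1}|\le(1+20/n)|\Omega_l|$, and at least $e^{-40}|\Omega|$ elements of $\Omega$ produce no loop.

Finally, if $\sigma T$ has more than $\sqrt n$ directed $2$-cycles, then it has $r=\lceil n^{1/3}\rceil$ disjoint ones that avoid $1$ and $s$. These come from $r$ pairs of edges of $T$, and they prescribe $2r$ values of $\sigma$. The probability of this is at most $(2n)^{2r}(n/3)^{-2r}/r!=o(1/n)$. ∎

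Let $\mathcal F_0$ be the set of feasible bases with $|Y|=1$ whose tree is clean and has degrees at most $\Delta$. Let $\mathcal F_1$ consist of its members that contain a cycle cover, and $\mathcal F_2$ of its quasi-Hamiltonian members.

**Proposition 3.** *Let $\zeta>0$. For $\varepsilon$ small and $n$ large in terms of $\zeta$,*
$$|\mathcal F_0|\ge c_\zeta e^{-\zeta\lambda}Z,\qquad|\mathcal F_1|\ge ce^{-C\lambda}Z,\qquad|\mathcal F_2|\ge ce^{-C\lambda}Z/n.$$

*Proof.* For each $\sigma$, the map $T\mapsto\sigma T$ is injective. The first two bounds follow from Lemmas 5.1 and 5.2, by averaging over $\sigma$ and summing over $(s,U)$.

By Hoeffding's inequality, at most $e^{-cn}n!$ permutations have $|\pi(L)\cap U|<n/10$. Each lies in at most $n^{n-2}$ positive trees for $\mu$. Since $\lambda=n\varepsilon^2$ and $\varepsilon$ is small, these are at most half of the number guaranteed by Lemma 5.1(2). We apply the second part of Lemma 5.2 to the remaining trees. Their matching edges have flow at least $0.95-\varepsilon>1/2$ for $\mu^0$, so the resulting bases are quasi-Hamiltonian. ∎

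### 5.3. Random digraphs

We use the second moment method conditionally on the number of arcs, following Janson [12] and Riordan [15].

**Lemma 5.3.** *Fix $p\in(0,1)$, let $\omega\to\infty$, and let $\mathcal F$ be one of $\mathcal F_0,\mathcal F_1,\mathcal F_2$. With probability tending to $1$, at least $p^{2n}|\mathcal F|/\omega$ members of $\mathcal F$ have all their arcs in $G_{n,p}$.*

*Proof.* Let $A$ and $A'$ be the arc sets of two members. Let $\sigma$ be a uniformly random permutation of $V$ fixing $1$, now acting on both ends of each arc. We claim that, for fixed $\theta>0$ and uniformly in $A$ and $A'$,
$$\mathbb E(1+\theta)^{|A\cap\sigma A'|}=\sum_{F\subseteq A}\theta^{|F|}\Pr(F\subseteq\sigma A')\le e^{4\theta}+o(1).\tag{5.2}$$

Let $v(F)$ count the nodes of $V\setminus\{1\}$ incident with $F$. For a nonempty weakly connected $H\subseteq A$, let $\operatorname{emb}(H)$ count its embeddings in $A'$ that fix node $1$ if it occurs. The probability in (5.2) is at most $\prod_H\operatorname{emb}(H)/(n-1)_{v(F)}$, where the product is over the components of $F$. For bounded $z>0$,
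$$S(z):=\sum_H\theta^{|H|}\operatorname{emb}(H)(z/n)^{v(H)}\le4\theta z^2+o(1).$$

To see this, note that single arcs avoiding node $1$ contribute at most $4\theta z^2$, and $2$-cycles avoiding it contribute $O(1/n)$. Any $v$ nodes span fewer than $2v$ arcs of $A$. By the degree bound, the other sets $H$ avoiding node $1$ contribute at most $\sum_{v\ge3}n^2\,O(\Delta^2/n)^v$, and those containing it at most $\sum_{v\ge1}O(\Delta^2/n)^v$. Both sums are $o(1)$.

The terms of (5.2) with $v(F)\le\sqrt n$ therefore sum to at most $e^{S(1+o(1))}$. Since $(n-1)_v\ge(n/3)^v$, the other terms sum to at most $2^{-\sqrt n}e^{S(6)}$. This proves (5.2).

Put $R=n(n-1)$, $a=2n-1$ and $\theta_0=(1-p)/p$. Condition on the number $M$ of arcs of $G_{n,p}$, where we may assume $M/R\to p$. A given set of $j\le4n$ arcs is present with probability
$$P_j=\frac{(M)_j}{(R)_j}=\Bigl(\frac MR\Bigr)^j\exp\Bigl(-\frac{\theta_0j^2}{2n^2}+o(1)\Bigr).$$
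Hence $P_{2a}/P_a^2=e^{-4\theta_0+o(1)}$. Moreover, $P_{2a-j}\le(1+\theta)^jP_{2a}$ for every fixed $\theta>\theta_0$ and large $n$.

Let $X$ count the members of $\mathcal F$ that are present. The family is invariant under $\sigma$, so (5.2) gives
$$\mathbb E[X^2\mid M]\le\bigl(e^{4(\theta-\theta_0)}+o(1)\bigr)\,\mathbb E[X\mid M]^2$$
for every fixed $\theta>\theta_0$. By Chebyshev's inequality, $X\ge|\mathcal F|P_a/2$ with probability tending to $1$. Finally, $n|M/R-p|$ is bounded in probability, and hence so is $p^{2n}/P_a$. ∎

*Proof of Theorem 2.1.* Let $c_0$ be the constant $c$ of Proposition 2. Apply Proposition 3 with $\zeta=c_0/2$, which fixes $\varepsilon_0$.

First let $G=G_{n,p}$. A basis with $|Y|=k$ is present with probability $p^{2n-k}$, and $\sum_k(C/p)^k/k!$ converges. There are at most $n!$ cycle covers and $(n-1)!$ Hamilton cycles. Propositions 1 and 2 and Markov's inequality give the upper bounds in the following table. Proposition 3 and Lemma 5.3 give the lower bounds. All entries are in units of $p^{2n}Z$, and they hold up to a factor $\sqrt\omega$ with probability tending to $1$.

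| Feasible bases | Lower bound | Upper bound |
|---|---|---|
| all | $e^{-c_0\lambda/2}$ | $e^{C\lambda}$ |
| containing a cycle cover | $e^{-C\lambda}$ | $e^{-c_0\lambda}$ |
| quasi-Hamiltonian | $e^{-C\lambda}/n$ | $e^{-c_0\lambda}/n$ |

Taking ratios proves (1) and (2). For $p=1$, the three propositions give the table up to absolute constants.

If $\lambda\to0$, then Proposition 1 and dominated convergence show that the expected number of feasible bases that are not $\eta$-thick is $o(p^{2n}Z)$. Statement (3) follows from Markov's inequality and the first lower bound, applied with a sufficiently slowly growing $\omega$.

Finally, let $H$ be the number of Hamilton cycles in $G_{n,p}$. The law of $\bar G_{n,p}$ has density $H/\mathbb EH$ with respect to that of $G_{n,p}$. Any $j<n$ arcs of a fixed Hamilton cycle lie in a random one with probability $1/(n-1)_j$, so
$$\frac{\mathbb EH^2}{(\mathbb EH)^2}\le\sum_{j=0}^{n-1}\binom nj\frac{p^{-j}}{(n-1)_j}+\frac{p^{-n}}{(n-1)!}\le\sum_{j\ge0}\frac{(j+1)p^{-j}}{j!}<\infty.$$
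By the Cauchy–Schwarz inequality, an event of probability $o(1)$ for $G_{n,p}$ also has probability $o(1)$ for $\bar G_{n,p}$. ∎

## 6. Summary and conclusion

We have studied a uniformly random feasible basis of $\mathcal{WH}_\beta(G)$, where $G$ is complete or random with fixed arc probability, and $\beta$ is rational with $1-\beta\le\varepsilon_0/n$. In this setting:

1. The thick cycles found in [13] in the limit $\beta\to1$ are already present in almost every feasible basis when $1-\beta=o(n^{-3/2})$.
2. When $n^{3/2}(1-\beta)\to\infty$, almost no feasible basis contains a cycle cover.
3. The proportion of quasi-Hamiltonian bases is of order $1/n$ when $1-\beta=O(n^{-3/2})$. It is at least inverse polynomial precisely when $1-\beta=O(n^{-3/2}\sqrt{\log n})$.

In particular, a discount factor with $O(\log n)$ binary digits gives the proportion conjectured in [8] for these digraphs. Rationality was used only in Lemma 4.1(3), whose proof excludes finitely many values of $\beta$ for each $n$. We have not treated $p\to0$, which the conjecture also allows, nor the range $1-\beta>\varepsilon_0/n$, nor the mixing time of the random walk.
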